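# Parameter-Free Sign Descent with Near-Optimal Sample Complexity on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-based optimizers need a stepsize that depends on unknown constants, and their standard analysis spends order $\varepsilon^{-4}$ stochastic gradients to reach $\|\nabla f\|_1\le\varepsilon$. We remove both drawbacks for convex objectives that are $L$-smooth in the $\ell_\infty$-norm, assuming that the variance of the $i$-th gradient coordinate is at most $\sigma_i^2$ at every point. Our sign method is given only a starting point and a budget. It reaches expected accuracy $\varepsilon$ with

$$O\Big(1+\frac{L\Delta}{\varepsilon^2}+\frac{\|\sigma\|_1^2}{\varepsilon^2}\log^6\Big(e+\frac{\|\sigma\|_1}{\varepsilon}\Big)+\Big|\log\frac L\varepsilon\Big|\Big)$$

stochastic gradients, where $\Delta$ is the initial objective gap. The bound does not depend on the dimension, and in high dimension it is optimal up to logarithmic terms. The method also adapts to the distance to a minimizer and to heavy-tailed noise. A soft-sign variant accelerates under coordinate-wise smoothness.

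## 1 Introduction

The cost of training large models has drawn attention to optimizers with simple updates. Sign-SGD (Bernstein et al., 2018) moves every coordinate by the same amount, against the sign of a stochastic gradient. Its natural theory measures steps in $\ell_\infty$ and gradients in $\ell_1$, and its guarantees can then be free of the dimension.

These guarantees require tuning. Medyakov et al. (2026) addressed this for smooth convex objectives with ALIAS, which estimates the smoothness constant $L$ and the gap $\Delta$ during the run. Their results leave two costs. With exact gradients, the complexity exceeds the tuned one by a factor $(L/L^0)^2$, where $L^0$ is the curvature seen on the first step. With noise, the method reaches only a neighborhood of stationarity unless the batches grow, and growing batches lead to order $\varepsilon^{-4}$ samples. Tuned Sign-SGD has the same exponent.

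We show that under the assumptions of that paper the correct exponent is $2$, and that it can be attained without tuning.

## 2 Brief Literature Review and Contributions

### 2.1 Related work

• **Sign-SGD.** Under $\ell_\infty$-smoothness and coordinate-wise variance bounds, tuned mini-batch Sign-SGD uses

$$O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\|\sigma\|_1^2}{\varepsilon^4}\Big)\tag{1}$$

samples. Tao et al. (2026) show that (1) is tight for constant stepsizes on nonconvex problems. With only $p$-th noise moments, the known exponent is $(3p-2)/(p-1)$ (Yu et al., 2026a). Variance reduction gives exponent $3$, with stronger smoothness assumptions and a dimension factor (Jiang et al., 2024). For convex problems, Kovalev and Borodich (2025) and Pethick et al. (2026) bound the objective gap of related non-Euclidean methods. Xie et al. (2025) show that adaptive methods accelerate under coordinate-wise smoothness, which is stronger than $\ell_\infty$-smoothness.

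• **Small gradients of convex functions.** In Euclidean geometry, recursive regularization achieves $\widetilde O(\varepsilon^{-2})$ samples (Foster et al., 2019, building on Allen-Zhu, 2018). It relies on strongly convex regularizers, and transferring it to $\ell_\infty$ costs a power of the dimension. Recent $\ell_p$ results concern exact gradients (Pelleriti et al., 2026; Yang and Yang, 2026). We know of no earlier dimension-free bound with exponent below $4$ in our stochastic setting, even with known constants.

• **Parameter-free approaches.** With exact gradients, Lan et al. (2023) adapt to smoothness and distance in $\ell_2$, and Yang and Yang (2026) do so in $\ell_p$ for $1<p<\infty$. With noise, Carmon and Hinder (2022) tune a stepsize by bisection. Attia and Koren (2024) and Zhao et al. (2026) combine grid search with validation.

• **Ideas we reuse.** Our inner routine combines iterate averaging with optimistic online learning (Cutkosky, 2019; Kavis et al., 2019; Joulani et al., 2020). Its learner is an optimistic version of the scale-free method of Orabona and Pál (2018). Uniform noise inside the sign appears in Chzhen and Schechtman (2023) and Yu et al. (2026b). Contracted copies of a feasible set are used by Doikov and Nesterov (2023), and Richtárik and Li (2026) derive gradient bounds for exact minimization over balls. Our outer loop modifies the bisection of Carmon and Hinder (2022).

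### 2.2 Contributions

All results assume a convex, $\ell_\infty$-smooth objective and coordinate-wise noise bounds that hold at every point.

• **Sample complexity.** We replace the product $L\Delta\|\sigma\|_1^2/\varepsilon^4$ in (1) by $\widetilde O(\|\sigma\|_1^2/\varepsilon^2)$. For $p$-th moments, the noise exponent becomes $p/(p-1)$.

• **No tuning.** The method needs no problem constant and no lower bound on $f$. Its deterministic term is $O(\min\{L\Delta/\varepsilon^2,LR/\varepsilon\})$, where $R$ is the $\ell_\infty$-distance to a minimizer. Scale adaptation adds $O(|\log(L/\varepsilon)|)$.

• **Acceleration.** A soft-sign variant keeps these guarantees and also exploits unknown coordinate-wise smoothness.

• **Near-optimality.** In high dimension, no randomized method improves the main terms for the $\ell_\infty$-smooth class by more than logarithmic factors.

## 3 Algorithms and Convergence Analysis

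• **Notation.** We write $B(c,\rho)=\{x:\|x-c\|_\infty\le\rho\}$ and call $\rho$ the radius of this cube. Signs, squares and roots of vectors are coordinate-wise, with $\operatorname{sign}0=0$. The soft sign is $\operatorname{ssign}_b(m)=m/\max\{|m|,b\}$, also coordinate-wise, with $0/0=0$. The letter $C$ denotes absolute constants, and $C_p,c_p$ depend only on $p$.

• **Assumptions.**

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y\in\mathbb R^d$, where $L>0$ is the least such constant.

**Assumption 2.** $f$ is convex.

**Assumption 3.** $f$ has a minimizer $x^*$. We put $\Delta=f(x^0)-f(x^*)$ and $R=\|x^0-x^*\|_\infty$.

Let $\Lambda$ be the infimum of $\|\ell\|_1$ over all vectors $\ell$ with positive entries such that

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\textstyle\sum_i\ell_i(y_i-x_i)^2\quad\text{for all }x,y.\tag{2}$$

This imposes no further assumption, since $L\le\Lambda\le dL$ (Appendix A). The algorithm has two options. With $D_\varepsilon=\min\{R,\Delta/\varepsilon\}$, we describe their rates by the following quantities.

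| | $\mathcal E(n)$ | $M_\varepsilon$ |
|---|---|---|
| Option I (sign) | $L/n$ | $LD_\varepsilon/\varepsilon$ |
| Option II (soft sign) | $\min\{L/n,\ \Lambda/n^2\}$ | $\min\{LD_\varepsilon/\varepsilon,\ \sqrt{\Lambda D_\varepsilon/\varepsilon}\}$ |

### 3.1 Exact gradients setting

We call the method SCUBA (Signs on CUBes with Adaptive radius). It has three layers and is the same with or without noise.

The first layer minimizes $f$ over a cube. It takes sign steps with momentum and with weight decay toward the center.

**Algorithm 1: Cube$(c,\rho,N)$**

1. Set $y^0=c$ and $z^0=b^0=0$. Query a gradient $g^0$ at $y^0$.
2. For $t=1,\dots,N$:
   - Set $m^t=z^{t-1}+t\,g^{t-1}$.
   - Option I: draw a fresh $U^t\sim\mathrm{Unif}[-1,1]$ and set $s^t=\operatorname{sign}(m^t+U^tb^{t-1})$.
   - Option II: set $s^t=\operatorname{ssign}_{b^{t-1}}(m^t)$.
   - Set $y^t=y^{t-1}-\frac2{t+1}(y^{t-1}-c+\rho s^t)$ and query $g^t$ at $y^t$.
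   - Set $z^t=z^{t-1}+tg^t$ and $b^t=\sqrt{(b^{t-1})^2+t^2(g^t-g^{t-1})^2}$.
3. Return $y^N$.

The second layer runs the first on shrinking copies of $B(x^0,r)$. Put $K_n=2\lceil\log_2n\rceil+1$.

**Algorithm 2: Shrink$(r,n)$**

1. For $k=1,\dots,K_n$, set $\tau_k=2^{1-k}$, $N_k=\lceil n/\min\{k^2,K_n\}\rceil$ and
$$x^k=\mathrm{Cube}\big((1-\tau_k)x^{k-1}+\tau_kx^0,\ \tau_kr,\ N_k\big).$$
2. Return $x^{K_n}$.

The third layer searches for $r$. If the cube is too small, the final gradient is aligned with the displacement from $x^0$, and this can be tested. Put $W_j=2^{j+1}+3j+6$ for $j\ge0$, and $W_{-1}=0$.

**Algorithm 3: SCUBA**

Input: $x^0$ and an integer $T\ge1$. The search depth is an integer $J\in[1,T]$, by default $J=\lceil\log_2T\rceil+1$.

1. Set $h_J=2^J+2$.
2. For $j=J,J-1,\dots,0$:
   - Set $n_j=\lceil T/\min\{2^j,J\}\rceil$ and $r_j=2^{h_j-W_{j-1}}$.
   - Compute $\hat x^j=\mathrm{Shrink}(r_j,n_j)$. Let $\hat g^j$ be the mean of $n_j$ fresh gradients at $\hat x^j$.
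   - The round *passes* if $\langle\hat g^j,x^0-\hat x^j\rangle\ge\frac{r_j}2\|\hat g^j\|_1$, and *fails* otherwise.
   - Set $h_{j-1}=h_j$ after a pass, and $h_{j-1}=\log_2r_j+3j$ after a failure.
3. Return the point $\hat x=\hat x^j$ with the smallest $\|\hat g^j\|_1$.

**Theorem 1.** Suppose Assumptions 1–3 hold and gradients are exact. SCUBA with the default $J$ makes at most $48T$ oracle calls. For every $\varepsilon>0$, it satisfies $\mathbb E\|\nabla f(\hat x)\|_1\le\varepsilon$ whenever

$$T\ge C\big(1+M_\varepsilon+|\log(L/\varepsilon)|\big).$$

**Discussion of the results.** Given a lower bound on $f$, ALIAS needs $\widetilde O\big(\Delta L^3/((L^0)^2\varepsilon^2)\big)$ iterations. Theorem 1 removes the factor $(L/L^0)^2$, the multiplicative logarithms and the need for that lower bound. It also gives $LR/\varepsilon$ when this is smaller. Some additive dependence on scale is unavoidable, since no parameter-free bound can depend on $LR/\varepsilon$ alone (Yang and Yang, 2026, Theorem 2.1).

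Our guarantee concerns the returned point, whereas that of ALIAS concerns a trajectory average. With exact gradients, a line search would also avoid the factor $(L/L^0)^2$. The main advantage of SCUBA appears under noise.

### 3.2 Stochastic gradients setting

**Assumption 4.** There are $p\in(1,2]$ and $\sigma\in\mathbb R^d_+$ such that a query at any $x$ returns $g=\nabla f(x)+\xi$ with

$$\mathbb E\,\xi=0,\qquad \mathbb E|\xi_i|^p\le\sigma_i^p\quad(i=1,\dots,d),$$

conditionally on $x$ and the past.

We write $S=\|\sigma\|_1$ and $q=p/(p-1)$. The case $p=q=2$ is the variance assumption of Medyakov et al. (2026). We do not need their additional assumption that each sample is smooth.

**Theorem 2 (main result).** Suppose Assumptions 1–4 hold. SCUBA makes at most $48T$ oracle calls and has the following guarantees.

(a) For every integer $J\in[1,T]$ and every fixed $u$ with $\|u-x^0\|_\infty\le2^{2^J}$,

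$$\mathbb E\|\nabla f(\hat x)\|_1\le5\|\nabla f(u)\|_1+C\,\mathcal E(T)\big(\|u-x^0\|_\infty+2^{-2^J}\big)+\frac{88\,S\,(JK_T)^{1+1/q}}{T^{1/q}}.$$

(b) With the default $J$, and for every $\varepsilon>0$, we have $\mathbb E\|\nabla f(\hat x)\|_1\le\varepsilon$ whenever

$$T\ge C_p\Big(1+M_\varepsilon+\Big(\frac S\varepsilon\Big)^q\log^{2q+2}\Big(e+\frac S\varepsilon\Big)+\Big|\log\frac L\varepsilon\Big|\Big).$$

**Discussion of the results.** Since $M_\varepsilon\le L\Delta/\varepsilon^2$, the case $p=2$ gives the bound in the abstract. It counts every sample, including those used for search and validation.

The improvement starts with the accumulator $b^t$. Its input $g^t-g^{t-1}$ consists of a change in the true gradient and of noise. We bound the first part by its sum over time, which $\ell_\infty$-smoothness controls. We bound the second by its Euclidean norm over time, which retains the benefit of averaging. The two errors therefore add, and no inner mini-batches are needed. This step uses that the same vector $\sigma$ is valid at all points.

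Converting an objective gap to a gradient bound through $\|\nabla f\|_1^2\le2L(f-f(x^*))$ would restore the exponent $4$. Algorithm 2 avoids this loss at a logarithmic cost.

### 3.3 Lower bound

**Theorem 3.** Fix $p\in(1,2]$, $L,\Delta,R,\varepsilon>0$ and $S\ge0$. Suppose $\chi=L\min\{R,\Delta/\varepsilon\}/\varepsilon$ exceeds a sufficiently large absolute constant. Consider a randomized algorithm that makes at most $T$ calls. Suppose it guarantees $\mathbb E\|\nabla f(\hat x)\|_1\le\varepsilon$, in every dimension, on all instances satisfying Assumptions 1–4 whose constants are at most $L,\Delta,R,S$. Then

$$T\ge c_p\Big(\frac{\chi}{\log\chi}+\Big(\frac S\varepsilon\Big)^q\Big).$$

**Discussion of the results.** This holds even if the algorithm knows all the constants. Thus Theorem 2(b) is optimal for the $\ell_\infty$-smooth class up to logarithmic terms. The proof adapts the constructions of Guzmán and Nemirovski (2015) and Diakonikolas and Guzmán (2020), together with a standard two-point argument.

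## 4 Conclusion

For convex $\ell_\infty$-smooth objectives with uniform coordinate-wise variance bounds, the dimension-free sample complexity of $\ell_1$-stationarity has exponent $2$. A sign method attains it without knowing any problem constant.

The result is an oracle bound in exact arithmetic. SCUBA restarts, stores several vectors, and with the default $J$ may try extremely large or small radii. We have not optimized its constants or tested it experimentally. The optimal power of the logarithm remains open.

## Appendix A. Minimization over a cube

We start with the properties of $\Lambda$. The choice $\ell_i=L$ satisfies (2), so $\Lambda\le dL$. Now take any $\ell$ satisfying (2). The function $f-\langle\nabla f(y),\cdot\rangle$ is minimized at $y$. Minimizing its upper bound (2) around $x$ gives

$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\sum_i\frac{(\nabla_if(x)-\nabla_if(y))^2}{2\ell_i}.\tag{3}$$

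The left side is at most $\frac12\|\ell\|_1\|x-y\|_\infty^2$. By Cauchy–Schwarz, the right side is at least $\|\nabla f(x)-\nabla f(y)\|_1^2/(2\|\ell\|_1)$. Hence $L\le\Lambda$. For both options, and for $n,a\ge1$, it follows that

$$L/n^2\le\mathcal E(n),\qquad \mathcal E(n')\le a^2\mathcal E(n)\ \text{ if } n'\ge n/a.\tag{4}$$

**Lemma 1.** For real sequences $a_t,\eta_t$, put $z_t=\sum_{k\le t}a_k$ and $b_t=(\sum_{k\le t}(a_k-\eta_k)^2)^{1/2}$, with $z_0=b_0=0$. Let $s_t=\operatorname{ssign}_{b_{t-1}}(z_{t-1}+\eta_t)$. Then

$$|z_N|-\sum_{t=1}^Na_ts_t\le\tfrac72b_N.$$

*Proof.* Let $H_b(m)=\max_{|s|\le1}(ms-bs^2/2)$. This function is convex and $1$-Lipschitz in $m$, and nonincreasing in $b$. It has the subgradient $\operatorname{ssign}_b(m)$, which is $1/b$-Lipschitz when $b>0$.

Fix $t$ and put $b=b_{t-1}$, $m=z_{t-1}+\eta_t$ and $e=a_t-\eta_t$. Then

$$H_b(m)\le H_b(z_{t-1})+s_t\eta_t,\qquad H_b(z_t)\le H_b(m)+s_te+\min\{e^2/(2b),\,2|e|\},$$

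where the minimum means $2|e|$ if $b=0$. For $e\ne0$,

$$\min\{e^2/(2b),\,2|e|\}\le\frac{3e^2}{2b+|e|}\le\frac{3e^2}{b_t+b}=3(b_t-b_{t-1}).$$

For $e=0$, the first and last expressions both vanish. Therefore

$$H_{b_t}(z_t)\le H_{b_{t-1}}(z_{t-1})+a_ts_t+3(b_t-b_{t-1}).$$

Sum over $t$ and use $H_0(0)=0$ and $H_{b_N}(z_N)\ge|z_N|-b_N/2$. ∎

**Lemma 2.** Under Assumptions 1, 2 and 4, Cube$(c,\rho,N)$ returns a point of $B(c,\rho)$. Conditionally on everything preceding the call,

$$\mathbb E\Big[f(y^N)-\min_{B(c,\rho)}f\Big]\le56\rho^2\mathcal E(N)+14\rho SN^{-1/q}.$$

*Proof.* Fix a minimizer $v$ of $f$ on the cube. Put

$$w^t=c-\rho s^t,\qquad A_t=\frac{t(t+1)}2,\qquad \delta^t=\nabla f(y^t)-\nabla f(y^{t-1}).$$

The update reads $A_ty^t=A_{t-1}y^{t-1}+tw^t$. Thus all iterates lie in the cube, $\|y^t-y^{t-1}\|_\infty\le4\rho/(t+1)$, and

$$t\|\delta^t\|_1\le4L\rho.\tag{5}$$

*Averaging.* Let $\mathcal D_t=f(y^{t-1})-f(y^t)-\langle\nabla f(y^t),y^{t-1}-y^t\rangle\ge0$. Since $A_{t-1}(y^t-y^{t-1})=t(w^t-y^t)$,

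$$A_tf(y^t)-A_{t-1}f(y^{t-1})=t\big[f(y^t)+\langle\nabla f(y^t),w^t-y^t\rangle\big]-A_{t-1}\mathcal D_t.$$

Convexity and summation give

$$A_N(f(y^N)-f(v))\le\sum_{t=1}^N t\langle\nabla f(y^t),w^t-v\rangle-\sum_{t=1}^NA_{t-1}\mathcal D_t.\tag{6}$$

*Decomposition.* Let $\bar s^t=\operatorname{ssign}_{b^{t-1}}(m^t)$ and $\bar w^t=c-\rho\bar s^t$. Both are determined before $U^t$ and $g^t$ are drawn. In Option I, the mean of $s^t$ over $U^t$ is $\bar s^t$. In Option II, $s^t=\bar s^t$. With $\xi^t=g^t-\nabla f(y^t)$,

$$\begin{aligned}\langle\nabla f(y^t),w^t-v\rangle={}&\langle g^t,\bar w^t-v\rangle+\langle\delta^t,w^t-\bar w^t\rangle\\&-\langle\xi^t,\bar w^t-v\rangle+\langle\nabla f(y^{t-1}),w^t-\bar w^t\rangle.\end{aligned}$$

The last two terms have mean zero. For the first, apply Lemma 1 in each coordinate with $a_t=tg_i^t$ and $\eta_t=tg_i^{t-1}$:

$$\sum_tt\langle g^t,\bar w^t-v\rangle\le\rho\sum_i\Big(|z_i^N|-\sum_ttg_i^t\bar s_i^t\Big)\le\tfrac72\rho\|b^N\|_1.$$

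*The accumulator.* Put $V_i=(\sum_tt^2(\delta_i^t)^2)^{1/2}$. The triangle inequality and $p\le2$ give

$$b_i^N\le V_i+N\Big(\sum_{t=1}^N|\xi_i^t|^p\Big)^{1/p}+N\Big(\sum_{t=0}^{N-1}|\xi_i^t|^p\Big)^{1/p}.$$

By Jensen's inequality, $\mathbb Eb_i^N\le\mathbb EV_i+2\sigma_iN^{2-1/q}$. Substituting into (6) yields

$$A_N\,\mathbb E[f(y^N)-f(v)]\le\mathbb EY+7\rho SN^{2-1/q},\tag{7}$$

where

$$Y=\tfrac72\rho\sum_iV_i+\sum_tt\langle\delta^t,w^t-\bar w^t\rangle-\sum_tA_{t-1}\mathcal D_t.$$

*Both options.* By (5), $\sum_iV_i\le\sum_tt\|\delta^t\|_1\le4L\rho N$, and the second sum in $Y$ is at most $8L\rho^2N$. Hence $Y\le22L\rho^2N$.

*Option II.* Here the second sum vanishes. Take $\ell$ satisfying (2) and let $V_i'=(\sum_{t\ge2}t^2(\delta_i^t)^2)^{1/2}$. We have $V_i\le|\delta_i^1|+V_i'$, $\|\delta^1\|_1\le L\rho$, and $A_{t-1}\ge t^2/4$ for $t\ge2$. Therefore (3) gives

$$Y\le\tfrac72L\rho^2+\sum_i\Big(\tfrac72\rho V_i'-\frac{(V_i')^2}{8\ell_i}\Big)\le\tfrac72L\rho^2+\tfrac{49}2\|\ell\|_1\rho^2.$$

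Taking the infimum over $\ell$ gives $Y\le28\Lambda\rho^2$.

In each case, divide (7) by $A_N\ge N^2/2$. ∎

## Appendix B. Shrinking cubes and the alignment test

For $x\in Q=B(x^0,r)$, define the normalized Frank–Wolfe gap

$$G_r(x)=\frac1r\max_{v\in Q}\langle\nabla f(x),x-v\rangle=\|\nabla f(x)\|_1-\frac1r\langle\nabla f(x),x^0-x\rangle\ge0.$$

**Lemma 3.** Under Assumptions 1, 2 and 4, Shrink$(r,n)$ makes at most $7n$ calls and returns some $x\in Q$. Conditionally on everything preceding the call,

$$\mathbb E\,G_r(x)\le C_0\,r\,\mathcal E(n)+14SK_n^{1+1/q}n^{-1/q},$$

where $C_0$ is an absolute constant.

*Proof.* Write $K=K_n$. Since $K\le2n$, the number of calls is

$$\sum_k(N_k+1)\le\sum_k\Big(\frac n{k^2}+\frac nK+2\Big)\le7n.$$

For $x\in Q$ and $\tau\in(0,1]$, define

$$Q_\tau(x)=(1-\tau)x+\tau Q,\qquad \phi_\tau(x)=\frac1\tau\Big(f(x)-\min_{Q_\tau(x)}f\Big).$$

The sets $Q_\tau(x)$ lie in $Q$ and increase with $\tau$. Stage $k$ runs on the cube $Q_{\tau_k}(x^{k-1})$. Denote its error by

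$$e_k=f(x^k)-\min_{Q_{\tau_k}(x^{k-1})}f.$$

As $\tau_1=1$, we have $\phi_{\tau_1}(x^1)=e_1$.

Let $k\ge2$, $\tau=\tau_k$ and $v\in Q_\tau(x^k)$. Since $x^k\in Q_\tau(x^{k-1})$ and $Q$ is convex,

$$v\in Q_{2\tau-\tau^2}(x^{k-1})\subseteq Q_{2\tau}(x^{k-1}).$$

The midpoint of $x^{k-1}$ and $v$ therefore lies in $Q_\tau(x^{k-1})$. By convexity of $f$,

$$f(x^k)-f(v)\le e_k+\tfrac12\big(f(x^{k-1})-f(v)\big)\le e_k+\tau\phi_{2\tau}(x^{k-1}).$$

Maximizing over $v$ gives $\phi_{\tau_k}(x^k)\le e_k/\tau_k+\phi_{\tau_{k-1}}(x^{k-1})$. Hence $\phi_{\tau_K}(x^K)\le\sum_ke_k/\tau_k$.

For $x,v\in Q$, smoothness gives

$$f(x+\tau(v-x))\le f(x)+\tau\langle\nabla f(x),v-x\rangle+2L\tau^2r^2,$$

so $rG_r(x)\le\phi_\tau(x)+2L\tau r^2$. Using $\tau_K\le n^{-2}$ and (4), we obtain

$$G_r(x^K)\le\sum_{k=1}^K\frac{e_k}{\tau_kr}+2r\mathcal E(n).$$

Finally, $N_k\ge n/k^2$ and $N_k\ge n/K$. Lemma 2 and (4) then give

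$$\mathbb E\frac{e_k}{\tau_kr}\le56\cdot2^{1-k}k^4\,r\mathcal E(n)+14S(K/n)^{1/q}.$$

The series $\sum_k2^{1-k}k^4$ converges, which proves the claim. ∎

**Lemma 4.** Let $f$ be convex and differentiable, and let $x\in B(x^0,r)$. Put $g=\nabla f(x)$ and $\nu=\|\hat g-g\|_1$ for some vector $\hat g$. Say that $\hat g$ passes if $\langle\hat g,x^0-x\rangle\ge\frac r2\|\hat g\|_1$. For every $u$:

(i) If $r\ge4\|u-x^0\|_\infty$, then $\|g\|_1\le\frac43G_r(x)+\frac53\|\nabla f(u)\|_1$.

(ii) If $r\ge4\|u-x^0\|_\infty$ and $\hat g$ passes, then $\|g\|_1\le5\|\nabla f(u)\|_1+6\nu$.

(iii) If $\hat g$ fails, then $\|g\|_1\le2G_r(x)+3\nu$.

*Proof.* Monotonicity of the gradient gives $\langle g,u-x\rangle\le\langle\nabla f(u),u-x\rangle$. If $r\ge4\|u-x^0\|_\infty$, then $\|u-x\|_\infty\le5r/4$, and so

$$\frac1r\langle g,x^0-x\rangle=\frac1r\langle g,x^0-u\rangle+\frac1r\langle g,u-x\rangle\le\tfrac14\|g\|_1+\tfrac54\|\nabla f(u)\|_1.\tag{8}$$

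The definition of $G_r$ now gives (i).

The function $\alpha(w)=\frac1r\langle w,x^0-x\rangle-\frac12\|w\|_1$ is $\frac32$-Lipschitz in $\ell_1$. A pass implies $\alpha(g)\ge-\frac32\nu$, which with (8) gives (ii). A failure implies $\alpha(g)\le\frac32\nu$. Since $\alpha(g)=\frac12\|g\|_1-G_r(x)$, this gives (iii). ∎

## Appendix C. Proofs of Theorems 1 and 2

*Oracle calls.* Round $j$ uses at most $8n_j$ calls. Since $1\le J\le T$,

$$\sum_{j=0}^Jn_j\le\sum_{j=0}^J\Big(\frac T{2^j}+\frac TJ+1\Big)\le6T.$$

The total is at most $48T$.

*Proof of Theorem 2(a).* Put

$$r^*=\max\{4\|u-x^0\|_\infty,\,2^{-2^J}\},\qquad I_j=[h_j-W_j,\,h_j].$$

The hypothesis on $u$ gives $\log_2r^*\in[-2^J,2^J+2]\subseteq I_J$. For $j\ge1$ we have $W_j=2W_{j-1}-3j$, and therefore

$$I_{j-1}=\begin{cases}[\log_2r_j,\ h_j]&\text{if round }j\text{ passes},\\ [h_j-W_j,\ \log_2r_j+3j]&\text{if round }j\text{ fails}.\end{cases}$$

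Either $\log_2r^*\in I_0$, or $\log_2r^*\in I_j\setminus I_{j-1}$ for some $j\ge1$. As $W_0=8$ and $r_0=2^{h_0}$, every run satisfies at least one of the following:

1. $r^*\le r_0\le256r^*$.
2. Some round $j\ge1$ passes with $r_j>r^*$.
3. Some round $j\ge1$ fails with $r_j<8^{-j}r^*$.

Let $\nu_j=\|\hat g^j-\nabla f(\hat x^j)\|_1$, and let $\mathcal A_j$ be the event $\{r_j\le256\cdot8^{-j}r^*\}$. Apply parts (i), (ii) and (iii) of Lemma 4 in the three respective cases. On every run,

$$\min_j\|\nabla f(\hat x^j)\|_1\le5\|\nabla f(u)\|_1+6\max_j\nu_j+2\sum_{j=0}^J\mathbf 1_{\mathcal A_j}G_{r_j}(\hat x^j).\tag{9}$$

The final selection adds at most $2\max_j\nu_j$.

The event $\mathcal A_j$ is determined before round $j$ starts. Also, $\max\{T2^{-j},T/J\}\le n_j\le T$. By Lemma 3 and (4),

$$\mathbb E\big[\mathbf 1_{\mathcal A_j}G_{r_j}(\hat x^j)\big]\le256C_0\,2^{-j}r^*\mathcal E(T)+14SK_T^{1+1/q}(J/T)^{1/q}.$$

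For real martingale differences and $1\le p\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_kX_k|^p\le2\sum_k\mathbb E|X_k|^p$. Applied in each coordinate, it gives

$$\mathbb E\nu_j\le2Sn_j^{-1/q}\le2S(J/T)^{1/q}.$$

Take expectations in (9), add the selection error, and bound $\max_j\nu_j$ by $\sum_j\nu_j$. This yields

$$\mathbb E\|\nabla f(\hat x)\|_1\le5\|\nabla f(u)\|_1+1024C_0\,r^*\mathcal E(T)+(J+1)\big(28K_T^{1+1/q}+16\big)S(J/T)^{1/q}.$$

Since $J+1\le2J$ and $K_T\ge1$, part (a) follows. ∎

*Proof of Theorem 2(b).* Let $u$ minimize the coercive function $f(x)+\frac\varepsilon{20}\|x-x^0\|_\infty$. Optimality gives $\|\nabla f(u)\|_1\le\varepsilon/20$. Comparing with $x^*$ and with $x^0$ gives

$$\|u-x^0\|_\infty\le\min\{R,20\Delta/\varepsilon\}\le20D_\varepsilon.$$

The default $J$ satisfies $2^J\ge T$ and $JK_T\le C\log^2(2T)$, and we have $\mathcal E(T)\le L$. By part (a), it suffices that, for a large enough $C$,

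$$20D_\varepsilon\le2^T,\qquad C\mathcal E(T)D_\varepsilon\le\varepsilon,\qquad CL2^{-T}\le\varepsilon,\qquad \frac{CS\log^{2+2/q}(2T)}{T^{1/q}}\le\varepsilon.$$

We check these in turn under the stated bound on $T$.

- The first is trivial if $D_\varepsilon=0$. Otherwise, $L\le\Lambda$ gives $\log_2(LD_\varepsilon/\varepsilon)\le2M_\varepsilon$, so $\log_2D_\varepsilon\le2M_\varepsilon+|\log_2(L/\varepsilon)|$. This implies the first condition.
- The second holds when $T$ is a large enough multiple of $M_\varepsilon$.
- The third holds when $T$ is a large enough multiple of $1+|\log(L/\varepsilon)|$.
- The fourth asks that $T/\log^{2q+2}(2T)\ge(CS/\varepsilon)^q$. It holds for $T\ge C_p\big(1+(S/\varepsilon)^q\log^{2q+2}(e+S/\varepsilon)\big)$. ∎

Theorem 1 is the case $\sigma=0$, $p=2$.

## Appendix D. Proof of Theorem 3

We take $x^0=0$ and prove the two bounds separately.

**The deterministic term.** For an integer $m\ge2$, put

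$$\delta=\frac1{4m},\qquad \mu=\frac\delta4,\qquad n=\lceil512\delta^{-2}\ln(4m^2)\rceil,\qquad d=mn.$$

Split the coordinates into $m$ blocks of size $n$. Let $a_j$ be supported on block $j$, with independent uniform entries $\pm1/n$.

Consider $P=m+2d$ affine functions: $\psi_j(x)=\langle a_j,x\rangle-j\delta$ for $j\le m$, and the functions $\pm2x_i-3$ for $i\le d$. Collect them in a vector $\psi(x)$. With $\omega=1+1/\ln P$, define

$$F(x)=\max_{\pi\ge0,\ \sum_l\pi_l=1}\Big\{\langle\pi,\psi(x)\rangle-\frac\mu2\|\pi\|_\omega^2\Big\}.$$

Then $F$ is convex and $\max_l\psi_l-\mu/2\le F\le\max_l\psi_l$. We need three further properties.

*Smoothness.* For $1<\omega\le2$, the function $\frac12\|\cdot\|_\omega^2$ is $(\omega-1)$-strongly convex in $\ell_\omega$ (Ball et al., 1994). Also, $\|\cdot\|_1\le e\|\cdot\|_\omega$ on $\mathbb R^P$. The maximizer $\pi$ is therefore an $(e^2\ln P/\mu)$-Lipschitz function of $\psi$, from $\ell_\infty$ to $\ell_1$. Every slope has $\ell_1$-norm at most $2$. Hence $F$ has smoothness constant at most $4e^2\ln P/\mu\le Cm\ln m$.

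*Locality.* On the simplex, the partial derivatives of $\frac12\|\pi\|_\omega^2$ lie in $[0,1]$. By the optimality conditions, any affine function lying more than $\mu$ below the maximum at $x$ has weight zero. Deleting it changes neither $F(x)$ nor $\nabla F(x)$.

*Size.* The point $x^\circ=-\operatorname{sign}(\sum_ja_j)$ has norm $1$ and satisfies $F(x^\circ)\le-1$. Moreover, $F(0)\le0$ and $F(x)\ge2\|x\|_\infty-4$. Thus a minimizer exists in $B(0,2)$, and $F(0)-\min F\le4$. By convexity,

$$\|\nabla F(x)\|_1\ge\frac{F(x)+1}{\|x\|_\infty+1}.\tag{10}$$

Now consider an algorithm with $m-1$ exact queries $x^1,\dots,x^{m-1}$ and output $x^m$. In an auxiliary run, answer query $t$ using the function obtained by deleting $\psi_{t+1},\dots,\psi_m$. In this run, $x^t$ is independent of $a_t,\dots,a_m$.

For $\|x\|_\infty\le4$, Hoeffding's inequality gives

$$\Pr(|\langle a_j,x\rangle|>\delta/4)\le2e^{-n\delta^2/512}\le\frac1{2m^2}.$$

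So, with probability at least $1/2$, for every $t\le m$ one of the following holds:

- $\|x^t\|_\infty>4$;
- $|\langle a_j,x^t\rangle|\le\delta/4$ for all $j\ge t$.

In the first case, all of $\psi_1,\dots,\psi_m$ lie at least $1$ below the maximum. In the second, each $\psi_j$ with $t<j\le m$ lies at least $\delta/2>\mu$ below $\psi_t$. By locality, on this event the auxiliary run coincides with the run on $F$.

On the same event, if $\|x^m\|_\infty>4$, then (10) gives $\|\nabla F(x^m)\|_1\ge1$. Otherwise,

$$F(x^m)\ge-m\delta-\delta/4-\mu/2\ge-1/2,$$

and (10) gives $\|\nabla F(x^m)\|_1\ge1/10$. Hence $\mathbb E\|\nabla F(x^m)\|_1\ge1/20$ for some fixed choice of the $a_j$.

Set $\gamma=\min\{R,\Delta/\varepsilon\}/84$ and $f(x)=21\varepsilon\gamma F(x/\gamma)$. This function has gap at most $\Delta$ and a minimizer within distance $R$. Its smoothness constant is at most $L$ if $m=\lfloor c\chi/\ln\chi\rfloor$ for a small absolute $c>0$. With fewer than $m$ queries, the expected gradient norm is at least $21\varepsilon/20$. Therefore $T\ge m$.

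**The noise term.** If $S<6\varepsilon$, this term is absorbed by the previous bound. Otherwise, put

$$\beta=3\varepsilon,\qquad \theta=(2\beta^p/S^p)^{1/(p-1)}\le1,\qquad f_\pm(x)=\frac L2\Big(x\mp\frac\beta L\Big)^2\quad(x\in\mathbb R).$$

Both functions meet the gap and distance constraints when $\chi\ge5$. Let the oracle return $Lx\mp\beta\zeta/\theta$, where $\zeta$ is a fresh Bernoulli$(\theta)$ variable. It is unbiased, and its $p$-th central moment is at most $2\beta^p\theta^{1-p}=S^p$.

Suppose $T\le1/(2\theta)$. With probability at least $1/2$, every $\zeta$ is zero, and the two runs with the same randomness then have the same output. Since $|f_+'(x)|+|f_-'(x)|\ge2\beta$ for every $x$, one instance has expected gradient norm at least $\beta/2>\varepsilon$. Thus $T>1/(2\theta)=c_p(S/\varepsilon)^q$.

The maximum of the two lower bounds is at least half their sum. ∎
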